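# The auxiliary gap: an exact inference-time scaling law for Radon–Nikodym correctors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Radon–Nikodym corrector steers a diffusion model by sequential Monte Carlo. Its weights refer to an auxiliary process that is never simulated and that, when started from one intermediate target, generally misses the others. We ask what this miss costs. For $d$ independent blocks, $e^{\rho d}$ particles and frequent resampling, we identify the output at every budget $\rho>0$. It solves a self-consistent family of information projections, which involves the auxiliary process but not the proposal. The critical budget for following all the targets equals the largest Kullback–Leibler miss. For Gaussian annealing we obtain the whole scaling curve in closed form. One consequence is that the target-score Feynman–Kac corrector can need exponentially more particles than a single round of importance sampling.

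## 1 Introduction and Background

Inference-time control uses a pretrained diffusion model to sample an annealed, tilted or composed distribution. The Radon–Nikodym corrector (RNC) of He et al. (2025) does this by sequential Monte Carlo (SMC). It leaves two drifts free: the drift $a$ of the sampling process and the drift $b$ of an auxiliary process. One choice recovers the Feynman–Kac corrector (FKC; Skreta et al., 2025). With a perfect model, every choice is correct as the number of particles $M$ tends to infinity. At finite $M$, however, He et al. measure very different scaling curves for different choices.

For a single round of importance sampling the required sample size is known. It is the exponential of the Kullback–Leibler divergence from target to proposal, provided the log-weight concentrates (Chatterjee & Diaconis, 2018).

Much less is known once particles are resampled. Central limit theorems and error bounds apply when the sampler is already nearly correct (Del Moral, 2004; Chopin, 2004; Zhu & Lu, 2026; Strasman et al., 2026). Negative results concern weight collapse (Bengtsson et al., 2008; Surace et al., 2019) or accumulated resampling noise (Zhu et al., 2026). Design rules reduce the instantaneous variation of the weights (Ren et al., 2025; Kim et al., 2026). To our knowledge, none of these gives the exact exponent of the particle count under frequent resampling, or the law sampled below it.

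**Our contributions.** We obtain both from the auxiliary process.

- For any model, we prove a two-sided sample-size bound for SMC (Proposition 2.2).
- For independent blocks, we find *what RNC samples at every exponential budget* (Theorem 3.2) and the *exact critical budget* (Theorem 3.3).
- For Gaussian annealing, we compute the output temperature as a function of the budget (Theorem 4.1).

## 2 Methods

We reverse the clock of He et al., so generation runs from noise at time $0$ to data at time $T$. A time change makes the diffusion coefficient $1$. Each drift is written in the direction in which its process runs. RNC has three ingredients:

1. **intermediate targets** $q_t$, such as $q_t\propto p_t^\beta$ for model marginals $p_t$;
2. **a sampling process** $dX_t=a_t(X_t)dt+dB_t$ with $X_0\sim q_0$, whose law is $P$;
3. **an auxiliary process** with drift $b$, which runs towards time $0$.

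Let $Q_t$ be the path law in which $X_t\sim q_t$, the past is generated by the auxiliary process, and the future is generated by the sampling process. We assume that $Q_t$ and $P$ are equivalent and write $e^{W_t}=dQ_t/dP$. Then $W_t$ depends only on the path up to $t$. For a perfect model, the RNC weight on $[s,t]$ is proportional to $e^{W_t-W_s}$.

He et al. point out that the auxiliary process started from $q_t$ need not arrive at $q_s$. This has no effect on consistency. *Does the size of the miss have an operational meaning?*

> **Definition 2.1 (Auxiliary gap).** For $s\le t$, let $q_{s|t}$ be the law of $X_s$ under $Q_t$, and put
> $$G(s,t)=\mathrm{KL}(q_{s|t}\,\|\,q_s).$$

The laws $Q_s$ and $Q_t$ generate the path before $s$ in the same way. Hence $G(s,t)$ is also the divergence $\mathrm{KL}(Q_t\|Q_s)$ for paths on $[0,s]$.

### 2.1 Sequential Monte Carlo with RNC

Fix $0=t_0<\dots<t_N=T$. Draw $M$ independent particles from $q_0$, move them with the sampling process, and resample multinomially at each $t_n>0$. Particle $i$ carries its ancestral path $\omega^i$. The population at time $t$ always means the population before any resampling at $t$.

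For $t\in(t_{n-1},t_n]$ write $t^-=t_{n-1}$, with $0^-=0$. Set
$$w_t^i=e^{W_t(\omega^i)-W_{t^-}(\omega^i)},\qquad \hat Z_t=\hat Z_{t^-}\frac1M\sum_iw_t^i,\qquad \hat Z_0=1 .$$
Thus $\hat Z_t$ is the usual estimate of the normalising constant, divided by its true value. The *output* $\omega_t^\star$ is one particle drawn with probability proportional to $w^i_t$. For $F\ge0$ depending on the path up to $t$, the standard unbiasedness identities (Del Moral, 2004) read
$$\mathbb E\Big[\hat Z_{t^-}\frac1M\sum_iF(\omega^i)\Big]=Q_{t^-}(F),\qquad \mathbb E\big[\hat Z_tF(\omega^\star_t)\big]=Q_t(F).\tag{1}$$

### 2.2 The auxiliary gap for sample size

> **Proposition 2.2 (Any model).** Let $t>0$ be a resampling time, and let
> $$\Xi_t=\max_{0<t_n\le t}\Big[\log\frac{q_{t_n|t}}{q_{t_n}}(X_{t_n})+W_{t_n}-W_{t_{n-1}}\Big].$$
> For every $y>0$, with total variation taken for paths on $[0,t]$,
> $$\mathrm{TV}(\mathrm{Law}(\omega_t^\star),Q_t)\le\mathbb E(1-\hat Z_t)_+\le Q_t(\Xi_t>\log M-y)+2Ne^{-y/3},$$
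> $$\mathbb P\big(\hat Z_{t_n}\ge\tfrac12\text{ for all }t_n\le t\big)\le2Q_t(\Xi_t\le\log M+y)+2Ne^{-y}.$$

So $\log M$ should be compared with the typical value of $\Xi_t$. The first term in the bracket has mean $G(t_n,t)$ under $Q_t$. The proposal enters only through the weight of a single interval.

## 3 Scaling Law and Convergence Analysis

We now let the model consist of $d$ independent copies of a block in $\mathbb R^k$. From here on $q_t,a,b,Q_t,W_t$ and $G$ refer to one block, and the log-weight of a particle is the sum over its blocks.

**Assumption 3.1.** The functions $a$, $b$ and $\log q$ are $C^{1,2}$ in $(t,x)$. The fields $a$, $b$ and $\nabla\log q$ are Lipschitz in $x$, uniformly in $t$. Moreover $|\partial_t\log q_t(x)|\le C(1+|x|^2)$, and $\sup_t\int e^{c|x|^2}q_t<\infty$ for some $c>0$.

This allows multimodal blocks. For example, it covers the annealing of any compactly supported law convolved with a Gaussian, with drifts proportional to the score. We let $d\to\infty$ with
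$$\frac{\log M}{d}\to\rho\in(0,\infty),\qquad \max_n(t_n-t_{n-1})\to0,\qquad \frac{\log N}d\to0.\tag{2}$$
The mesh may shrink arbitrarily slowly.

For a path law $\pi$ of one block, let $H_s(\pi)$ denote $\mathrm{KL}(\pi\|Q_s)$ for paths on $[0,s]$. Suppose that $\hat Z_s\approx e^{-dD(s)}$. By (1), we expect about $e^{d[\rho+D(s)-H_s(\pi)]}$ particles at time $s$ whose blocks have empirical law near $\pi$. This family should survive only if the exponent never becomes negative, and the best surviving family should determine $\hat Z_t$. The next theorem confirms this picture.

> **Theorem 3.2 (Scaling law).** Under Assumption 3.1, the equation
> $$D(t)=\min\big\{H_t(\pi):\ H_s(\pi)\le\rho+D(s)\ \text{ for all }s\le t\big\}\tag{3}$$
> has a unique solution $D:[0,T]\to[0,\infty)$. For each $t$ the minimiser $\pi^t$ is unique as a law on $[0,t]$. In the regime (2), for every $t$, the following hold in probability:
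> - $-\frac1d\log\hat Z_t\to D(t)$;
> - the empirical law of the $d$ block paths of $\omega_t^\star$ converges weakly to $\pi^t$.

The drift $a$ does not occur in (3). At this scale the output is determined by the targets, the budget and the process that is never simulated.

> **Theorem 3.3 (Critical budget).** In the same setting, let $\rho^*=\sup_{s\le t\le T}G(s,t)$.
> 1. If $\rho>\max_{s\le t}G(s,t)$, then the total variation distance between the law of the output state at time $t$ and $q_t^{\otimes d}$ tends to $0$. In particular, this holds at every $t$ when $\rho>\rho^*$.
> 2. If $\rho<\rho^*$, then this distance tends to $1$ for some $t$.

Below the critical budget, the output has a control interpretation. Define
$$a^*=\nabla\log q-b,\qquad g=\partial_t\log q+\tfrac12\Delta\log q-\nabla\cdot b+\tfrac12|a^*|^2-\tfrac12|b|^2 .$$
Any $\pi$ with $H_t(\pi)<\infty$ has an initial law $\pi_0$ and a drift of the form $a^*+v$.

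> **Proposition 3.4 (A finite budget discounts the future).** For each $t>0$ there is a non-increasing $\phi:[0,t)\to(0,1]$, bounded away from $0$, such that $\pi^t$ minimises
> $$\mathrm{KL}(\pi_0\|q_0)+\mathbb E_\pi\int_0^t\phi(s)\big(\tfrac12|v_s|^2-g_s(X_s)\big)ds\tag{4}$$
> over all such $\pi$. The function $\phi$ is constant after the last time at which a constraint in (3) is tight. If none is tight, then $\phi\equiv1$ and $\pi^t=Q_t$.

The proofs are in Appendix C.

## 4 Worked Example: Inference-time Annealing

Consider a variance-exploding model with Gaussian data. Each coordinate has marginal $\mathcal N(0,\sigma^2)$, where $\sigma$ decreases from $\sigma_{\max}$ to the data scale $\sigma_{\min}$. The targets are $q\propto p^\beta$. We use the family swept by He et al.,
$$a=c_a\nabla\log q,\qquad b=c_b\nabla\log q .$$
In the variables $z=x/\sigma$ and $t=\log(\sigma_{\max}^2/\sigma^2)$, the horizon is $T=\log(\sigma_{\max}^2/\sigma_{\min}^2)$. Every target becomes $\mathcal N(0,1/\beta)$, and the auxiliary drift becomes $-\theta z/2$ with $\theta=1+2\beta c_b$. Put
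$$\lambda=\frac\beta\theta,\quad\lambda_y=\lambda+(1-\lambda)e^{-y},\quad A(y)=\frac{\lambda_y-1-\log\lambda_y}2,\quad B(y)=\lambda_y(e^y-1).$$
With $y=\theta(t-s)$ we have $q_{s|t}=\mathcal N(0,\lambda_y/\beta)$, and so $G(s,t)=A(y)$.

> **Theorem 4.1 (Scaling curve).** Let $0<\theta<2\beta$ and $\theta\ne\beta$, and let $c_a$ be arbitrary. In the regime (2), the empirical law of the final coordinates tends to $\mathcal N\big(0,(1-\varepsilon_T)\sigma_{\min}^2/\beta\big)$, where
> $$\varepsilon_T=0\iff\rho\ge A(\theta T).$$
> Suppose $0<\rho<A(\infty)=\frac12(\lambda-1-\log\lambda)$. Then $\varepsilon_T\to\varepsilon$ as $T\to\infty$, where for a unique $y>0$
> $$\varepsilon=\frac{\lambda-1}{\lambda^2e^{2y}-(\lambda-1)^2},\qquad\rho=A(y)-\frac{\lambda-1}2\,\varepsilon\,\big(B(y)-y\big).\tag{5}$$

**Small budgets.** As $\rho\to0$, (5) gives
$$\varepsilon=\frac{\lambda-1}{2\lambda-1}\Big[1-\Big(\frac{48\lambda^4\rho}{(\lambda-1)^2(2\lambda-1)^2}\Big)^{1/3}+O(\rho^{2/3})\Big].\tag{6}$$
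The gain from adding particles therefore begins as the cube root of $(\log M)/d$.

**Comparison with importance sampling.** Target-score FKC has $c_b=0$, so its critical budget tends to $\frac12(\beta-1-\log\beta)$ as $T\to\infty$. One could instead draw ordinary samples and reweight them once by $p^{\beta-1}$. This needs budget $\mathrm{KL}(q\|p)=\frac12(\beta^{-1}-1+\log\beta)$ (Chatterjee & Diaconis, 2018). Since $\beta-\beta^{-1}>2\log\beta$ for all $\beta>1$, FKC needs exponentially more particles at every colder temperature, once $T$ is large.

**Design choices.** The gap vanishes at $c_b=(\beta-1)/(2\beta)$. The corresponding drift $a^*$ is the one selected by Akhound-Sadegh et al. (2025) and Kim et al. (2026). Theorem 4.1 gives the exact cost of departing from it.

In the alanine dipeptide experiment of He et al., $\beta=8/3$ and $(\log M)/d\approx0.094$. The Gaussian critical budgets are $0.343$ for $c_b=0$ and $0.006$ for $c_b=0.4$. Their budget lies between the two, and their reported energy errors are $0.386$ and $0.034$. This comparison is only qualitative, since the molecule is not a Gaussian product.

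## 5 Conclusion

The auxiliary process is irrelevant with infinitely many particles, but it governs the approach to that limit. In high-dimensional product models, its largest miss is the critical exponent of the particle count, and (3) gives the output at every smaller positive exponent. Limitations are listed in Appendix A.

# Appendix

## A Limitations

All results assume exact weights, exact simulation and multinomial resampling at deterministic times. Apart from Proposition 2.2, they assume independent blocks and give no rate in $d$. Theorem 3.3(2) guarantees failure at some time. We prove that the final time is one of them only for Gaussian annealing. We ran no numerical experiments.

## B Connection Between the Auxiliary Gap and Other Approaches

- **SMC variance.** The auxiliary process is the backward kernel of Del Moral et al. (2006). The classical asymptotic variance contains $\chi^2$ analogues of $G$, but it does not locate a threshold. Proposition 2.2 adapts the truncation argument of Chatterjee & Diaconis (2018).
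- **Random energy models.** Nested entropy constraints on path laws appear in Bolthausen & Kistler (2012), for a fixed tree. Similar survival constraints govern branching without interaction (Berestycki et al., 2015). Here the algorithm grows its own tree, so the unknown $D$ appears in its own constraints.
- **Population genetics.** Discarding families of expected size below one, and the resulting cube root, go back to the heuristic of Tsimring et al. (1996); see also Fisher (2013). Durrett & Mayberry (2011) and Schweinsberg (2017) prove logarithmic-scale limits for models with discrete mutations.

## C Proofs

### C.1 A survival lemma, and Proposition 2.2

Let $\mathcal F_t$ be generated by the path up to time $t$.

**Lemma C.1.** Consider any model. Let $\Pi\ll P$ be a law on $[0,t]$, and let $e^{\ell_n}$ be its density with respect to $Q_{t_{n-1}}$ on $\mathcal F_{t_n}$. Let $z_n,\zeta>0$, and let $\mathcal T$ be an event on which $z_{n-1}e^{\ell_n}\le\zeta M$ whenever $0<t_n\le t$. Define $U_0=\Pi(\mathcal T)$ and
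$$U_n=\frac{\hat Z_{t_{n-1}}}M\sum_ie^{\ell_n(\omega^i)}\,\Pi(\mathcal T\mid\mathcal F_{t_n})(\omega^i),$$
where the sum is over the population at $t_n$. Let $\tilde U$ be $U$ stopped at the first $n$ with $\hat Z_{t_n}>z_n$. Then $\tilde U$ is a martingale and $\mathbb E(\tilde U_n-U_0)^2\le N\zeta$.

*Proof.* Given the history up to the weighted population at $t_{n-1}$, the particles at $t_n$ are i.i.d. For $n=1$ we condition on nothing.

We have $e^{\ell_n}=e^{-W_{t_{n-1}}}(d\Pi/dP)|_{\mathcal F_{t_n}}$, and $(d\Pi/dP)|_{\mathcal F_s}\,\Pi(\mathcal T\mid\mathcal F_s)$ is a $P$-martingale in $s$. For $n\ge2$, parent $j$ is chosen with probability $\hat Z_{t_{n-2}}w^j_{t_{n-1}}/(M\hat Z_{t_{n-1}})$. Averaging over the move and then over the parent shows that $U_n$ has conditional mean $U_{n-1}$.

Before stopping, each of the $M$ summands of $U_n$ lies in $[0,\zeta]$. The conditional variance is therefore at most $\zeta U_{n-1}$. Take expectations and sum over $n$. ∎

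*Proof of Proposition 2.2.* By (1), the total variation distance is at most $\mathbb E(\hat Z_t-1)_+=\mathbb E(1-\hat Z_t)_+$.

Take $\Pi=Q_t$, so that $\Xi_t=\max_n\ell_n$. Apply the lemma with $\mathcal T=\{\Xi_t\le\log M-y\}$, $z_n=e^{y/3}$ and $\zeta=e^{-2y/3}$. By Markov's inequality, stopping occurs with probability at most $Ne^{-y/3}$. The final value of $U$ is at most $\hat Z_t$. Hence
$$\mathbb E(1-\hat Z_t)_+\le Q_t(\mathcal T^c)+Ne^{-y/3}+\sqrt N e^{-y/3}.$$

For the second bound, note that $Q_{t_{n-1}}(\ell_n>\log M+y)\le e^{-y}/M$. By (1), the probability that $\hat Z_{t_{n-1}}\ge\frac12$ and some particle at $t_n$ exceeds this level is at most $2e^{-y}$. If no particle ever exceeds it, then $\Xi_t(\omega^\star_t)\le\log M+y$. By (1) again, this occurs together with $\hat Z_t\ge\frac12$ with probability at most $2Q_t(\Xi_t\le\log M+y)$. ∎

### C.2 The variational problem

**Entropy formula.** Wiener measure with Lebesgue initial law is reversible. Apply Girsanov's theorem relative to it in both directions, convert the backward integral to a forward one, and apply Itô's formula to $\log q$. This is the computation of He et al., and it gives
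$$dW_t=(a^*-a)\cdot dX_t+\big(g+\tfrac12|a|^2-\tfrac12|a^*|^2\big)dt.\tag{7}$$
Let $P^*$ be the sampling law with drift $a^*$. By (7), $Q_t=e^{\int_0^tg}P^*$ on $\mathcal F_t$. The function $g$ is continuous and $|g|\le C(1+|x|^2)$. Starting instead from $q_s$ and differentiating $\mathbb Ee^{\int_s^tg}=1$ at $t=s$ gives $\int g_sq_s=0$.

By Grönwall's inequality, $\sup_{s\le t}|X_s|^2$ has an exponential moment under $Q_t$, uniformly in $t$. If $H_t(\pi)<\infty$, the entropy inequality therefore gives
$$\mathbb E_\pi\sup_{s\le t}|X_s|^2\le C(1+H_t(\pi)).$$
So $\pi$ has finite entropy relative to $P^*$. The finite-entropy Girsanov theorem (Léonard, 2012) then says that $dX=(a^*+v)ds+dB$ under $\pi$, with $\mathbb E_\pi\int|v|^2<\infty$, and that the usual density formula holds. Thus $h_s=\log(d\pi/dQ_s)|_{\mathcal F_s}$ satisfies
$$h_s=h_0+\int_0^sv\cdot dB+\int_0^s\big(\tfrac12|v|^2-g\big)dr,\qquad H_s(\pi)=\mathbb E_\pi h_s.\tag{8}$$

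We use two consequences. First, continue $\pi$ after $t$ with $v=0$. Then $s\mapsto H_s(\pi)$ is continuous, and for a constant $C_0>0$,
$$H_s(\pi)\le H_t(\pi)-\mathbb E_\pi\int_t^sg\,dr\le H_t(\pi)+C_0(1+H_t(\pi))|s-t|\quad\text{for all }s\in[0,T].\tag{9}$$

Second, by (7) and (8), the processes $h$ and $W$ are continuous and have integrable suprema under $\pi$. Write $\mathbf h$ and $\mathbf W$ for their sums over blocks. For $\Pi=\pi^{\otimes d}$ we have $\ell_n=\mathbf h_{t_n}+\mathbf W_{t_n}-\mathbf W_{t_{n-1}}$. The law of large numbers in $C[0,t]$ and the vanishing mesh give, in $\Pi$-probability,
$$\max_{t_n\le t}\Big|\frac{\mathbf h_{t_n}}d-H_{t_n}(\pi)\Big|\to0,\qquad\max_{0<t_n\le t}\Big|\frac{\ell_n}d-H_{t_{n-1}}(\pi)\Big|\to0.\tag{10}$$

**Solving (3) window by window.** Necessarily $D(0)=0$. Suppose (3) is solved on $[0,s]$, and put
$$\Gamma_s=\{\pi:H_r(\pi)\le\rho+D(r)\text{ for all }r\le s\},\qquad\kappa=C_0(1+\rho+D(s)),\qquad\tau=\frac\rho{4\kappa}.$$
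For $t$ in the window $[s,s+\tau]\cap[0,T]$, define $D(t)=\min_{\Gamma_s}H_t$. The set $\Gamma_s$ is convex and weakly closed. On laws on $[0,t]$, $H_t$ is strictly convex with compact sublevel sets. Also $D(t)\le H_t(\pi^s)\le D(s)+\rho/4$ by (9). So there is a unique minimiser $\pi^t$.

For $r,t$ in the window, (9) gives $D(r)\le H_r(\pi^t)\le D(t)+\kappa|t-r|$. Thus $D$ is $\kappa$-Lipschitz there, and
$$H_r(\pi^t)\le D(r)+2\kappa|t-r|\le D(r)+\rho/2.\tag{11}$$
The omitted constraints are slack, so $D$ solves (3) on the window.

Any other solution that agrees with $D$ on $[0,s]$ is at least $D$ on the window, because it minimises over a subset of $\Gamma_s$. Then $\pi^t$ is feasible for it, so it equals $D$.

Since $D$ rises by at most $\rho/4$ per window, the $j$-th value of $\tau$ is at least $c/j$ for some $c>0$. Finitely many windows therefore cover $[0,T]$. This proves existence and uniqueness.

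**Derivative.** Inside a window, (9) gives $D(r)\le D(t)-\mathbb E_{\pi^t}\int_t^rg$ on both sides of $t$. Hence
$$D'(t)=-\mathbb E_{\pi^t}\,g_t(X_t)\quad\text{for almost every }t.\tag{12}$$

**Strict feasibility.** There is a law $\bar\pi$ with $H_r(\bar\pi)<\rho+D(r)$ for all $r\le T$. At time $0$, $P^*$ works. Suppose $\bar\pi$ works up to the start $s$ of a window that ends at $s'$. Continue it with $v=0$ and replace it by $(1-u)\pi^{s'}+u\bar\pi$. By convexity the constraints stay strict up to $s$. By (11) they are strict in the window for small $u>0$. By continuity the final slack is uniform in $r$.

*Proof of Proposition 3.4.* A convex programme with finite value, constraints in $C[0,t]$ and a strictly feasible point has a non-negative multiplier measure. Its minimiser minimises the Lagrangian, and the multiplier is supported on the tight constraints (Luenberger, 1969, §8.3).

Add a unit mass at $t$ to this multiplier and normalise to get a probability measure $m$. Then $\pi^t$ minimises $\int H_s\,m(ds)$. By (8) and Fubini's theorem this equals (4), with $\phi(s)=m((s,t])$. ∎

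### C.3 Proof of Theorem 3.2

Write $\hat D_t=-\frac1d\log\hat Z_t$, and let $L(\omega)$ be the empirical law of the blocks of a particle. "With high probability" means with probability tending to $1$.

We show by induction over the windows that $\max_{t_n\le s}|\hat D_{t_n}-D(t_n)|\to0$ in probability. This is trivial at $s=0$. Assume it at the start $s$ of a window.

**Step 1: every particle obeys the past constraints.** Fix $r\le s$, $\epsilon>0$ and a bounded continuous $\mathcal F_r$-measurable $f$. Define the closed half-space
$$S=\{\pi:\pi(f)-\log Q_r(e^f)\le\rho+D(r)+\epsilon\}.$$
By the Donsker–Varadhan formula, the intersection of all such half-spaces is $\Gamma_s$.

With high probability $\hat D_{r^-}\le D(r)+\epsilon/2$. By (1) and Chernoff's bound, the probability that this holds and some particle at time $r$ has $L\notin S$ is at most
$$Me^{-d(\rho+\epsilon/2)}\big(Q_{r^-}(e^f)/Q_r(e^f)\big)^d .$$
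Since $W$ is continuous, Scheffé's lemma gives $Q_{r^-}\to Q_r$ in total variation. The bound is thus $e^{-d\epsilon/2+o(d)}$.

Membership of $S$ is inherited by descendants. So for any fixed finite intersection $\Gamma$ of these half-spaces, with high probability all particles from time $s$ onwards have $L\in\Gamma$.

**Step 2: lower bound on $\hat D$.** For $t$ in the window, the compact set $\{H_t\le D(t)-\epsilon\}$ is disjoint from $\Gamma_s$. It is therefore disjoint from a finite intersection of the half-spaces. Do this for each $t$ in an $\epsilon/(2\kappa)$-net of the window, and let $\Gamma$ be the combined intersection. By (9) and the Lipschitz bound on $D$,
$$\inf_\Gamma H_t\ge D(t)-2\epsilon\quad\text{throughout the window}.$$

For a finite intersection of half-spaces, Csiszár (1984) gives
$$Q_t^{\otimes d}(L\in\Gamma)\le e^{-d\inf_\Gamma H_t}.\tag{13}$$
Indeed, the one-block marginal of $Q_t^{\otimes d}(\,\cdot\mid L\in\Gamma)$ lies in $\Gamma$, and entropy relative to a product is superadditive.

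By (1), $\mathbb E[\hat Z_t;L(\omega^\star_t)\in\Gamma]\le e^{-d(D(t)-2\epsilon)}$. Now use Step 1, Markov's inequality and a union bound over the $e^{o(d)}$ resampling times. With high probability, $\hat D_{t_n}\ge D(t_n)-3\epsilon$ throughout the window.

**Step 3: upper bound on $\hat D$.** Let $t$ be in the window. Let $\pi$ satisfy $H_r(\pi)\le\rho+D(r)-5\eta$ for all $r\le t$, where $\eta>0$ may be taken arbitrarily small. Let $\mathcal T$ be the event that
$$\mathbf h_{t_n}\le d(H_{t_n}(\pi)+\eta)\quad\text{and}\quad\ell_n\le d(H_{t_{n-1}}(\pi)+2\eta)\quad\text{whenever }0<t_n\le t.$$
By (10), $\pi^{\otimes d}(\mathcal T)\to1$.

Apply Lemma C.1 with $\Pi=\pi^{\otimes d}$ and $z_n=e^{-d(D(t_n)-\eta)}$. On $\mathcal T$ we have $z_{n-1}e^{\ell_n}\le e^{d(\rho-2\eta)}$, so $\zeta=e^{-d\eta}$ is admissible for large $d$. By the induction hypothesis and Step 2, with high probability there is no stopping. Since $N\zeta\to0$, Doob's inequality gives $\min_nU_n\ge\frac12$ with high probability.

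The weight of a particle at $t_n$ is $e^{\ell_n-\mathbf h_{t_n}}$. Comparing the sums that define $\hat Z_{t_n}$ and $U_n$ gives
$$\hat Z_{t_n}\ge U_n\,e^{-d(H_{t_n}(\pi)+\eta)}\quad\text{whenever }0<t_n\le t.$$
Take $\pi=(1-u)\pi^t+u\bar\pi$ with small $u>0$, and let $t$ range over a fine net that includes the end of the window. By (11) and convexity, with high probability $\hat D_{t_n}\le D(t_n)+\epsilon$ throughout the window. This closes the induction.

Stopping the algorithm at any fixed $t$ makes $t$ its last resampling time. Hence $\hat D_t\to D(t)$ for every $t$.

**Step 4: the output.** Let $t$ lie in the window that starts at $s$. Fix a bounded continuous $\mathcal F_t$-measurable $f$ and put $E=\{\pi:\pi(f)\ge\pi^t(f)+\epsilon\}$. Since the minimiser is unique, $\inf_{E\cap\Gamma_s}H_t>D(t)+2\eta$ for some $\eta>0$. As in Step 2, some finite intersection $\Gamma$ has $\inf_{E\cap\Gamma}H_t\ge D(t)+2\eta$. By (1) and (13),
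$$\mathbb P\big(L(\omega_t^\star)\in E\cap\Gamma,\ \hat D_t\le D(t)+\eta\big)\le e^{-d\eta}.$$
By Steps 1 and 3, $\mathbb P(L(\omega^\star_t)\in E)\to0$. The same holds for $-f$. ∎

### C.4 Proof of Theorem 3.3

Recall that $H_s(Q_t)=G(s,t)$.

For part 1, stop the algorithm at $t$. By (10) with $\pi=Q_t$, we have $\Xi_t/d\to\max_sG(s,t)$ in $Q_t^{\otimes d}$-probability. Apply Proposition 2.2 with $y=cd$ for a small $c>0$.

For part 2, suppose that $X_t$ has law $q_t$ under $\pi^t$ for every $t$. By (12) and $\int g_tq_t=0$, the Lipschitz function $D$ vanishes identically. Then $\pi^t=Q_t$, and feasibility in (3) gives $\rho\ge\rho^*$.

So if $\rho<\rho^*$, the two laws differ at some $t$. Choose a bounded continuous function whose means under them differ. Its average over blocks converges to one mean for the output, by Theorem 3.2, and to the other under $q_t^{\otimes d}$. The total variation distance therefore tends to $1$. ∎

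### C.5 Proof of Theorem 4.1

Put $\beta'=2\beta-\theta>0$ and $\gamma=\beta(\beta-\theta)/2$. Then $a^*=-\beta'z/2$ and $g=\gamma(z^2-1/\beta)$. Equation (3) does not depend on the horizon, so $D$ is defined on $[0,\infty)$. Fix $t>0$, take $\phi$ from Proposition 3.4, and write $y=\theta(t-s)$. Dots denote derivatives in $s$.

**Step 1: the minimiser.** Let $K$ solve
$$-\dot K=2K^2/\phi-\beta'K+\gamma\phi,\qquad K(t)=0,$$
and put $\alpha=K/\phi$. For $\phi\equiv1$ the solution is $\bar\alpha=\frac\beta2(1-1/\lambda_y)$, which lies between $0$ and $(\beta-\theta)/2$.

In the backward time $u=t-s$, $\phi$ is non-decreasing, and
$$dK=(2\alpha-\beta')K\,du+\gamma\phi\,du,$$
$$d(\phi\bar\alpha-K)=(2\alpha+2\bar\alpha-\beta')(\phi\bar\alpha-K)\,du+\bar\alpha\,d\phi .$$
So both $K$ and $\phi\bar\alpha-K$ have the sign of $\gamma$ or vanish. Hence $K$ exists on all of $[0,t]$, and both $\alpha$ and $K$ lie between $0$ and $\bar\alpha<\beta/2$.

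For any $\pi$ with $H_t(\pi)<\infty$, the second moment $V_s=\mathbb Ez_s^2$ satisfies $\dot V=1-\beta'V+2\mathbb E[zv]$. Integrating $\frac d{ds}(KV)$ shows that, up to a constant, (4) equals
$$\mathrm{KL}(\pi_0\|q_0)-K(0)V_0+\frac12\int_0^t\phi\,\mathbb E(v-2\alpha z)^2ds .$$
Thus $\pi^t$ is the centred Gaussian process with $V_0=1/(\beta-2K(0))$ and $v=2\alpha z$. Along it,
$$\dot V=1-(\beta'-4\alpha)V,\qquad\dot H=(2\alpha^2-\gamma)V+\gamma/\beta.\tag{14}$$

Define $\varepsilon_t=1-\beta V_t$ and $\delta_t=(\lambda-1)\varepsilon_t/2$. The value $V_t$ is monotone in $(K(0),\alpha)$. It equals $1/\beta$ at $(\bar\alpha(0),\bar\alpha)$, and it lies between $1/\beta$ and $1/\beta'$ at $(0,0)$. Together with (12), this gives
$$0\le\delta_t\le\delta_{\max}:=\frac{(\lambda-1)^2}{2(2\lambda-1)},\qquad D'(t)=\theta\delta_t\ \text{ almost everywhere}.$$

**Step 2: a delay equation.** Let $(\bar V,\bar H)$ solve (14) with $\bar\alpha$ in place of $\alpha$, and with the same values as $(V,H)$ at time $t$. Direct differentiation verifies that
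$$\beta\bar V_s=\lambda_y-\varepsilon_t\lambda_y^2e^y,\qquad\bar H_s=D(t)+A(y)-\delta_tB(y).$$

We compare the two solutions. Since
$$\tfrac d{ds}(V-\bar V)=-(\beta'-4\bar\alpha)(V-\bar V)-4(\bar\alpha-\alpha)V,$$
the difference $V-\bar V$ has the sign of $\gamma$ on $[0,t]$, or vanishes. The quantity $2\bar\alpha^2-\gamma$ has the opposite sign. This is clear for $\gamma<0$, and for $\gamma>0$ it follows from $2\bar\alpha^2\le(\beta-\theta)^2/2<\gamma$. Therefore
$$\dot H-\dot{\bar H}=2(\alpha^2-\bar\alpha^2)V+(2\bar\alpha^2-\gamma)(V-\bar V)\le0 .$$

It follows that $\bar H_s\le H_s\le\rho+D(s)$ for all $s\le t$. After the last tight time, $\phi$ is constant and $\alpha=\bar\alpha$. At that time, which is strictly before $t$, both inequalities are equalities. We conclude that
$$B(y)\,\delta_t\ \ge\ A(y)-\rho+\theta\int_{t-y/\theta}^t\delta_r\,dr\qquad(0<y\le\theta t).\tag{15}$$
Equality holds for some $y$ whenever $\delta_t>0$, because $\delta_t=0$ if no constraint is tight.

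**Step 3: the threshold.** If $\rho<A(\theta T)$, then (15) with $t=T$ and $y=\theta T$ gives $\delta_T>0$. If $\rho\ge A(\theta T)$, then $Q_T$ is feasible in (3), since $A$ is increasing and $D\ge0$. In that case $\varepsilon_T=0$.

**Step 4: long horizons.** Since $\lambda>\frac12$,
$$B(y)=1-e^{-y}+2\lambda(\cosh y-1)\ge\sinh y>y .$$
For $0<\rho<A(\infty)$, let
$$\delta^*=\max_{y>0}\frac{A(y)-\rho}{B(y)-y}>0 .$$
Taking the lower limit in (15) at each fixed $y$ gives $\liminf_{t\to\infty}\delta_t\ge\delta^*$.

Let $\bar\delta=\limsup_{t\to\infty}\delta_t>0$. Choose times tending to infinity along which $\delta_t\to\bar\delta$, and values of $y$ that give equality in (15). These values are bounded, because $B$ grows exponentially while the right side is $O(1+y)$. They stay away from $0$, because the right side tends to $-\rho$ there. At a limit point $y$ we get $B(y)\bar\delta\le A(y)-\rho+y\bar\delta$, so $\bar\delta\le\delta^*$. Hence $\delta_t\to\delta^*$.

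At the maximising $y$, the first-order condition gives
$$\delta^*=\delta(y):=\frac{A'(y)}{B'(y)-1}=\frac{(\lambda-1)^2}{2\big(\lambda^2e^{2y}-(\lambda-1)^2\big)},\qquad\rho=A(y)-\delta(y)\big(B(y)-y\big).$$
This is (5). Along this curve $d\rho/dy=-\delta'(y)(B(y)-y)>0$, so $y$ is unique. Finally, as $y\to0$,
$$\delta(y)=\delta_{\max}\Big(1-\frac{2\lambda^2}{2\lambda-1}\,y+O(y^2)\Big),\qquad\rho=\tfrac13\delta_{\max}\lambda^2y^3+O(y^4).$$
Eliminating $y$ gives (6). ∎
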